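# On the branches of the conditional Anti-Wishart distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gram matrix of $N$ independent, nonzero, spherically symmetric vectors in $M<N$ dimensions obeys $K=k(k+1)/2$ constraints, where $k=N-M$. Hide $K$ off-diagonal elements in such a way that the others determine the matrix locally. The conditional distribution of the hidden elements is then a finite sum of delta functions, with $2^k$ terms for the choice made by Yu and Zhang. We study the largest number $A(N,M)$ of terms that occurs with positive probability for some choice. With $L=\min(k,M/k)$, we show that $\log A(N,M)$ has order $k\min(k,M)\log(2+L)$ for all $N>M\ge1$. We also find the leading constant at both ends of the range: $A=L^{(1+o(1))K}$ when $L\to\infty$, and $A=2^{(1-o(1))NM}$ when $M\to\infty$ and $N/M\to\infty$. All matrices counted are real and positive semidefinite. As a by-product, factor analysis with $N$ variables at the Ledermann bound can have $N^{(1/2+o(1))N}$ isolated solutions with positive unique variances.

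## I. Introduction

Matrices of inner products occur as sample covariances, as couplings of random magnets, and as overlaps in knowledge networks [1, 2]. Let $x_1,\dots,x_N\in\mathbb R^M$ be independent, spherically symmetric and almost surely nonzero, and put $Y_{ij}=x_i\cdot x_j$. We assume $N>M$ throughout and write
$$k=N-M,\qquad K=\frac{k(k+1)}2,\qquad D=\frac{N(N+1)}2-K=\frac{M(M+1)}2+kM .$$
Almost surely $Y$ lies on the $D$-dimensional manifold $\mathcal S$ of positive semidefinite $N\times N$ matrices of rank $M$.

Yu and Zhang [1] computed the distribution of $Y$ for arbitrary radial laws; see [3, 4] for Gaussian vectors. In their derivation the diagonal and the first $M-1$ rows are free. The other $K$ elements are fixed by delta functions, in $2^k$ branches labelled by Ising spins. They propose using the result to predict redundant elements from known ones. In such an application, however, one seldom chooses which elements are known. We ask how far the description by a short list of branches extends to other choices.

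A *pattern* is a set of $D$ positions $i\le j$ that contains the diagonal. These elements are *observed* and the other $K$ are *hidden*. A *completion* of the observed values is a matrix in $\mathcal S$ that has them. It is *regular* if the observed elements are local coordinates on $\mathcal S$ at that matrix. Let $A(N,M)$ be the largest number of regular completions, over all patterns and all values. We check in Section III that, for patterns admitting a regular completion, $A(N,M)$ is also the largest number of delta functions that the conditional distribution has with positive probability. This holds for every choice of radial laws, including spins of fixed length.

**Theorem.** *Put $L=\min(k,M/k)$. There are absolute constants $c,C>0$ such that the following hold.*

*(a) For all $N>M\ge1$,*
$$c\,k\min(k,M)\log(2+L)\le\log A(N,M)\le C\,k\min(k,M)\log(2+L).$$

*(b) If $L\ge2$, then*
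$$\Big(\frac{L}{C\log L}\Big)^{K}\le A(N,M)\le\big(15(1+L)\big)^{K}.$$

*(c) If $M\to\infty$ and $N/M\to\infty$, however slowly, then $\log_2A(N,M)=(1-o(1))NM$.*

Thus the count $2^k$ has the right order in the exponent only when $k$ or $M$ is bounded. No bound of the form $C^K$ holds either. For $M\ge k^2$ and large $k$, each constraint can multiply the number of branches by $k^{1-o(1)}$.

The method also applies when exactly the diagonal is hidden. This is factor analysis at the Ledermann bound $N=K$. Below that bound the solution is generically unique [5]. At the bound, an example with two solutions goes back to Wilson and Worcester [6].

**Corollary.** *Let $N=k(k+1)/2$, $M=N-k$ and $k\to\infty$. Consider decompositions $\Sigma=Y+\Psi$ in which $\Psi$ is a positive diagonal matrix, $Y\in\mathcal S$, and the off-diagonal elements are local coordinates on $\mathcal S$ at $Y$. The largest number of such decompositions of one covariance matrix $\Sigma$ is $N^{(1/2+o(1))N}$.*

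The closest earlier work is in rigidity theory, whose link with matrix completion is described in [7]. After adding the origin as a vertex, the regular completions become noncongruent real realizations of a minimally rigid graph in $\mathbb R^M$. Borcea and Streinu [8] bounded the number of realizations by the degree of a determinantal variety, and our upper bounds follow their idea. Better upper bounds in fixed dimension are given in [9]. The lower bounds in the literature come from gluing copies of small computed examples. They include about $2.378^n$ real realizations of $n$-vertex graphs in the plane and $2.519^n$ on the two-sphere [10]. Complex counts are treated in [11, 12]. We know of no published lower bound that matches the upper bounds when the dimension grows with the number of vectors. The lower bounds are the contribution of this paper.

Section II fixes notation and states four lemmas. Section III derives the theorem and the corollary from them. The lemmas are proved in the appendix.

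## II. Four Lemmas

A real solution of a square system of equations is *simple* if the Jacobian is invertible there. Simple solutions persist under $C^1$-small perturbations.

Let $Q$ be an $n\times r$ matrix whose rows in $I=\{i_1<\dots<i_r\}$ form an invertible matrix $Q_I$. Put $\hat Q=QQ_I^{-1}$, with columns labelled by $I$. The entries $\hat Q_{ji}$, with $j\notin I$ and $i\in I$, depend only on the column span of $Q$. They are coordinates on a chart of the Grassmannian $\mathrm{Gr}(r,n)$. We split them into two lists,
$$\phi_I(Q)=(\hat Q_{ji})_{j<i},\qquad \psi_I(Q)=(\hat Q_{ji})_{j>i}.$$
An equation $\phi_I(Q)=0$ always includes the requirement that $Q_I$ be invertible.

The set $I$ corresponds to the partition $\lambda(I)=(i_r-r,\dots,i_1-1)$, and we use either one as an index. The list $\phi_\lambda$ has $|\lambda|$ entries. The Schubert cells $C^\lambda=\{\phi_\lambda=0\}$ are pairwise disjoint. The opposite cell $C_\lambda=\{\psi_\lambda=0\}$ has $\phi_\lambda$ as coordinates. We write $s_\lambda$ for the Schur functions, which are orthonormal for $\langle\cdot,\cdot\rangle$, and $b^b$ for the $b\times b$ square partition [13].

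**Lemma 1.** *The number of regular completions is at most $2^D$ and at most $(15(1+L))^K$. This remains true if some of the $K$ hidden elements lie on the diagonal.*

**Lemma 2.** *Let $h,b\ge1$. There is a family of real $2h\times2h$ matrices $G(T)=G_0+G_1TG_2$, with $T\in\mathbb R^{b\times b}$, that has the following property. For all $\lambda,\mu\subseteq h^h$ with $|\mu|=|\lambda|+b^2$, the system*
$$\phi_\mu\big(G(T)V\big)=0,\qquad V\in C_\lambda\subset\mathrm{Gr}(h,2h),\quad T\in\mathbb R^{b\times b},$$
*has $\langle s_\lambda s_{b^b},s_\mu\rangle$ simple solutions.*

**Lemma 3.** *Let $h\ge4b\ge4$. There are $m\ge0$ and $\kappa\subseteq h^h$ such that $|\kappa|+mb^2=h^2$ and*
$$Z:=\langle s_\kappa\,s_{b^b}^{\,m},\,s_{h^h}\rangle\ge\Big(\frac{h}{4000\,b}\Big)^{h^2}.$$

**Lemma 4.** *Let $\ell,d\ge1$. For $e=1,\dots,2\ell$ there are $d$-element sets $I_e\subset\{1,\dots,2d\}$, with complements $J_e$, and real $2d\times(\ell+1)d$ matrices $\alpha_e,\beta_e$ with the following property. The two systems*
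$$\phi_{I_e}\Big(\alpha_e\binom{1_d}{w}\Big)=0\quad(1\le e\le2\ell),\qquad\qquad \phi_{J_e}\Big(\beta_e\binom{1_d}{w}\Big)=0\quad(1\le e\le2\ell),$$
*each in an unknown $w\in\mathbb R^{\ell d\times d}$, are square. Their numbers $\nu,\nu'$ of simple solutions satisfy*
$$\nu\nu'\ge2^{-4\ell d}\Big(\frac{4^\ell}{40\,\ell}\Big)^{d^2}.$$

## III. Derivation

### The conditional distribution

Fix a pattern that admits a regular completion, and condition on the lengths of the vectors. The Gram map sends the spanning $N$-tuples with these lengths onto the slice of $\mathcal S$ with the corresponding diagonal. It is a submersion whose fibres are $O(M)$-orbits, so $Y$ has a smooth positive density on the slice.

The irregular matrices form a proper analytic subset of the connected manifold $\mathcal S$. This subset is invariant under rescaling the vectors, so it is null in every slice. By the change of variables formula, the conditional distribution therefore consists almost surely of one atom at each regular completion. The weight of an atom is proportional to the density divided by the absolute Jacobian, and so is positive.

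The observed values with $A(N,M)$ regular completions form an open set, by the inverse function theorem. This set is also invariant under rescaling. For an optimal pattern it therefore has positive probability, whatever the radial laws.

### Nearly square matrices

We prove the lower bound in (b) in three steps.

*Step 1: a matrix product with many zeros.* Take $h,b,m,\kappa,Z$ as in Lemma 3. Let $\Phi_0$ be the normalized $2h\times h$ matrix that parametrizes $C_\kappa$. Its entries are zeros, ones and $|\kappa|$ distinct variables. Put $H_\tau=\mathrm{diag}(\tau^{-1},\dots,\tau^{-2h})$ and
$$\Phi_r=G(T_r)\,H_{\tau_r}\,\Phi_{r-1},\qquad r=1,\dots,m,\tag{1}$$
where each $T_r$ is a new $b\times b$ matrix of variables.

We claim that the $\tau_r$ can be chosen so that $\phi_\mu(\Phi_r)=0$ has at least $\langle s_\kappa s_{b^b}^r,s_\mu\rangle$ simple solutions, for every $\mu\subseteq h^h$ of size $|\kappa|+rb^2$. For $r=0$ only $\mu=\kappa$ matters, and the origin is a simple solution.

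For the inductive step, let $t_*$ be a simple solution of $\phi_\lambda(\Phi_{r-1})=0$. The entries of $\phi_\lambda(\Phi_{r-1})$ are then local coordinates centred at $t_*$. The matrix $H_\tau$ multiplies $\hat Q_{ji}$ by $\tau^{i-j}$. It thus expands all entries of $\phi_\lambda$ and contracts all entries of $\psi_\lambda$.

Use $z=\phi_\lambda(H_\tau\Phi_{r-1})$ as coordinates. As $\tau\to\infty$, any fixed ball in $z$ corresponds to a neighbourhood shrinking to $t_*$. On that ball $\psi_\lambda(H_\tau\Phi_{r-1})$ tends to zero in $C^1$. Hence the span of $H_\tau\Phi_{r-1}$ converges in $C^1$ to the standard parametrization of $C_\lambda$.

For large $\tau$, each simple solution in Lemma 2 therefore gives a simple solution of $\phi_\mu(\Phi_r)=0$ whose old variables are close to $t_*$. The points $t_*$ belonging to different $\lambda$ are distinct, because the cells $C^\lambda$ are disjoint. Only finitely many points are involved, so one $\tau_r$ serves for all. Summing over $t_*$ and $\lambda$ proves the claim.

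For $\mu=h^h$, the list $\phi_\mu$ is the upper $h\times h$ block times the inverse of the lower block. Let $P(t)$ be the upper block of $\Phi_m$. It is a polynomial in $h^2$ variables $t$, and it has at least $Z$ simple zeros.

Expanding the product (1) writes $P$ as a sum over paths in a weighted acyclic network. The network has

- $h$ sources and $h$ sinks;
- $2h$ internal nodes for the rows of $\Phi_0$;
- for each $r$, two sets of $b$ internal nodes, joined by the entries of $T_r$.

Each variable is the weight of exactly one edge, and all other weights are constants. The entry $P_{a'a}$ is the total weight of the directed paths from source $a$ to sink $a'$. The number of internal nodes is
$$n=2h+2bm\le2h+2h^2/b .$$

*Step 2: a positive semidefinite matrix.* Call $k$ of the $N$ indices *terminals*, and choose $q$ disjoint groups of $h$ terminals. For each pair of groups take a copy of the network, with one group as sources and the other as sinks. Each copy has its own variables and its own internal nodes. Give each terminal $a$ a further node $a^*$. These nodes fit among the $M$ nonterminal indices provided that
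$$k+qk+k^2/b\le M.\tag{2}$$

Within a copy, give the sources level $0$ and the sinks level $n+1$. Give the internal nodes the levels $1,\dots,n$ in topological order. For a small $\varepsilon>0$ define a symmetric matrix $Y$ as follows.

- All diagonal elements are $1$.
- An edge $x\to y$ of weight $w$ gives $Y_{xy}=-\varepsilon^{\mathrm{level}(y)-\mathrm{level}(x)}w$. This element is hidden exactly when $w$ is a variable.
- The elements $Y_{aa^*}$ are hidden.
- The element between two distinct terminals is hidden unless they lie in two different groups.
- All remaining elements are observed and equal to $0$.

There are $\binom k2+k=K$ hidden elements.

The nonterminal block of $Y$ is $1_M-W$, where $W=O(\varepsilon)$ when the network variables stay bounded. It is therefore positive definite for small $\varepsilon$. Let $F$ be its $k\times k$ Schur complement in $Y$. Then $Y\in\mathcal S$ exactly when $F=0$. The completion is regular exactly when the hidden elements form a simple solution of these $K$ equations.

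Expand $(1_M-W)^{-1}=\sum_jW^j$, and let $a,a'$ be a source and a sink of one copy. Then $-F_{aa'}$ is a sum over undirected walks from $a$ to $a'$ through the internal nodes of that copy. The power of $\varepsilon$ carried by a walk is the total variation of its level. This is $n+1$ for directed paths and larger for all other walks. Hence
$$F_{aa'}=-\varepsilon^{n+1}\big(P_{a'a}(t)+O(\varepsilon)\big)\tag{3}$$
in $C^1$ on compact sets, where $t$ denotes the variables of that copy. For small $\varepsilon$, these equations have at least $Z$ simple solutions in each copy.

Every other off-diagonal equation sets one hidden element $Y_{aa'}$ equal to a function of the network variables. The diagonal equations read $1-Y_{aa^*}^2+O(\varepsilon^2)=0$, where the error depends only on the network variables, so they have simple real roots. The full Jacobian is block triangular with invertible diagonal blocks. We conclude that
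$$A(N,M)\ge Z^{\binom q2}\ge\Big(\frac h{4000\,b}\Big)^{\binom q2h^2}.\tag{4}$$

*Step 3: the parameters.* Let $L$ exceed a large absolute constant, and take
$$q=\lceil\log L\rceil,\qquad h=\lfloor k/q\rfloor,\qquad b=\lceil2k/L\rceil .$$
The left side of (2) is at most $k(1+q+L/2)\le kL\le M$. Since $k\ge L$, we have $b\le3k/L$ and $h/b\ge L/(6q)\ge4000$. Since also $k\ge3q^2$,
$$\binom q2h^2\ge\Big(1-\frac1q\Big)\frac{(k-q)^2}2\ge\Big(1-\frac2q\Big)K .$$
Now (4) gives
$$\log A\ge K\Big(1-\frac2q\Big)\log\frac L{24000\,q}\ge K\big(\log L-\log\log L-O(1)\big).$$
For bounded $L\ge2$, the lower bound in (b) follows from $A\ge1$ by enlarging $C$. The upper bound is Lemma 1. This proves (b).

### Many vectors

We next prove the following statement. For every $\eta\in(0,1)$ there is $C_\eta\ge1$ such that, for integers $M'$,
$$\log_2A(N,M)\ge(1-\eta)\,kM'\qquad\text{whenever } C_\eta\le M'\le M\text{ and }k\ge C_\eta M'.\tag{5}$$

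Many solutions would be easy to obtain if each pair of vectors could be coupled by its own bilinear form. A Gram matrix offers only one form. We get around this by choosing the desired forms in a nilpotent group and absorbing them into changes of basis.

*Step 1: two decoupled systems.* Take the data of Lemma 4 and put $p=(\ell^2+\ell+2)d$. Split $\mathbb R^p$ into blocks numbered $0,\dots,\ell+2$. The first and last have size $d$, and the others have size $\ell d$. We use two kinds of $p\times d$ matrices.

- A *left matrix* $u$ has $u_0=1_d$, free blocks $u_1,\dots,u_\ell$, and zeros elsewhere.
- A *right matrix* $v$ has $v_{\ell+2}=1_d$, free blocks $v_2,\dots,v_{\ell+1}$, and zeros elsewhere.

For $\sigma=(r,e)$, with $1\le r\le\ell$ and $1\le e\le2\ell$, define $2d\times p$ matrices $a_\sigma,b_\sigma$ by
$$a_\sigma u=\alpha_e\binom{u_0}{u_r},\qquad b_\sigma v=\beta_e\binom{v_{\ell+2}}{v_{r+1}} .$$
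The *left system* consists of the equations $\phi_{I_e}(a_\sigma u)=0$ for all $\sigma$, and it has $\nu^\ell$ simple solutions. The *right system* $\phi_{J_e}(b_\sigma v)=0$ has $(\nu')^\ell$.

*Step 2: coupling by inner products.* Put
$$\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_{2d})=\mathrm{diag}(\tau^{2d},\dots,\tau),\qquad\rho(\sigma)=1_p+b_\sigma^{\mathsf T}\Lambda a_\sigma .$$
The second term of $\rho(\sigma)$ maps blocks $0$ and $r$ into blocks $r+1$ and $\ell+2$. So $\rho(\sigma)$ is block lower unitriangular. Hence $\rho$ extends to a representation of the free nilpotent group $\Gamma$ of class $\ell+2$ on the symbols $\sigma$.

Finitely generated nilpotent groups are amenable. So there is a finite nonempty set $B\subset\Gamma$ in which at least $(1-1/\ell)|B|$ elements $\gamma$ are *interior*, meaning that $\gamma\sigma^{\pm1}\in B$ for all $\sigma$. The set $B$ depends only on $\ell$, and not on $d$ or $\tau$.

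For each $\gamma\in B$ take a left matrix $u^\gamma$ and a right matrix $v^\gamma$. Whenever $\gamma$ and $\gamma\sigma$ both lie in $B$, impose
$$(v^\gamma)^{\mathsf T}\rho(\sigma)\,u^{\gamma\sigma}=\big(\rho(\gamma)^{-\mathsf T}v^\gamma\big)^{\mathsf T}\big(\rho(\gamma\sigma)u^{\gamma\sigma}\big)=0 .\tag{6}$$

Write $Q=a_\sigma u^{\gamma\sigma}$, $R=b_\sigma v^\gamma$, $I=I_e$ and $J=J_e$. Near solutions of the left and right systems, $Q_I$ and $R_J$ are invertible. Multiply (6) by $R_J^{-\mathsf T}$ on the left and by $Q_I^{-1}$ on the right. For $j\in J$ and $i\in I$, the entry $(j,i)$ becomes
$$\Lambda_i\hat R_{ij}+\Lambda_j\hat Q_{ji}+(\text{a smooth term independent of }\tau).$$
Divide by $\Lambda_{\min(i,j)}$ and let $\tau\to\infty$. The limit, locally in $C^1$, is $\hat Q_{ji}$ if $j<i$ and $\hat R_{ij}$ if $i<j$. Thus (6) separates into $\phi_I(Q)=0$ and $\phi_J(R)=0$.

At an interior $\gamma$ we obtain the complete left and right systems. At any other $\gamma$, some equations may be missing. There we fix one simple solution of each complete system. The equations that remain have independent differentials at that solution. We can therefore freeze further entries of $u^\gamma$ and $v^\gamma$ so that it becomes a simple solution of a square system.

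For large $\tau$, the system (6) is then square and has at least
$$Z_0=(\nu\nu')^{(\ell-1)|B|}$$
simple solutions.

Now take as unknowns the $n_0=2d|B|$ columns $\xi\in\mathbb R^p$ of the matrices $\rho(\gamma)u^\gamma$ (left vectors) and $\rho(\gamma)^{-\mathsf T}v^\gamma$ (right vectors). Each scalar equation in (6) prescribes the inner product of a left vector and a right vector. Each fixed entry of $u^\gamma$ or $v^\gamma$ prescribes the inner product of one $\xi$ with a row of $\rho(\gamma)^{-1}$ or $\rho(\gamma)^{\mathsf T}$. Call these $2p|B|$ rows *anchors*. Altogether we have $pn_0$ inner product equations in $pn_0$ unknowns.

*Step 3: the pattern.* Suppose $M\ge p+2$ and $k\ge2p|B|$. Let $x_1,\dots,x_M$ be the standard basis, and observe all their inner products. A coordinate of any other vector is now an element of $Y$. The remaining $k$ vectors are used as follows.

- Include the anchors, padded with zeros. For each, choose a nonzero coordinate, and observe the length and the other $M-1$ coordinates.
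- Include as many copies of the $n_0$ unknown vectors as fit, all sharing the anchors. Embed a left vector as $(\xi,w,0,0,\dots,0)$ and a right vector as $(\xi,0,w,0,\dots,0)$. Observe the length and the $M-p-1$ coordinates shown as zero. Also observe the $pn_0$ inner products of each copy.
- Take any vectors left over to be nonzero, and treat them like anchors.

This makes $M(M+1)/2+kM=D$ observed elements. Choose the lengths in the second item larger than every $|\xi|$ in our solutions, so that each $w$ is real and nonzero. Different choices of solutions in the copies then give different completions.

Each of these completions is regular. Consider a variation of the vectors that fixes the observed elements to first order. After subtracting an infinitesimal rotation, it vanishes on the basis. It then vanishes on the anchors, on the leftover vectors and on the coordinates shown as zero. It vanishes on the $\xi$ because the solution is simple, and on each $w$ because $w\ne0$.

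The copies use at least $k-2p|B|-n_0\ge k-4p|B|$ vectors. By Lemma 4,
$$\frac{\log_2Z_0}{n_0}\ge(\ell-1)\Big[d\big(\ell-\tfrac12\log_2(40\ell)\big)-2\ell\Big].\tag{7}$$
Given $\eta$, fix $\ell$ so that
$$(\ell-1)\big(\ell-\tfrac12\log_2(40\ell)\big)\ge(1-\eta/3)(\ell^2+\ell+2).$$
This also fixes $B$. Put $d=\lfloor(M'-2)/(\ell^2+\ell+2)\rfloor$, so that $p+2\le M'$. If $C_\eta$ is large enough, the right side of (7) is at least $(1-2\eta/3)M'$, and $k-4p|B|\ge(1-\eta/3)k$. This proves (5).

Taking $M'=M$ in (5), and using $A\le2^D\le2^{NM}$, proves (c).

### All sizes

For the upper bound in (a), apply Lemma 1. Use $D\le2kM$ when $k\ge M$, and $K\le k^2$ when $k\le M$.

If $L$ exceeds a large absolute constant, the lower bound follows from (b). Otherwise it suffices to show that $\log A\ge c\,k\min(k,M)$. Put $M'=\min(M,\lfloor k/C_{1/2}\rfloor)$. If $M'\ge C_{1/2}$, this follows from (5). If not, $\min(k,M)$ is bounded and it suffices that $A\ge2^k$. That bound is attained by observing a basis and treating all $k$ other vectors like anchors, each with a free sign. The theorem is proved.

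### Factor analysis

The upper bound in the corollary follows from Lemma 1, since $L\le k\sim\sqrt{2N}$ and $K=N$.

For the lower bound, take the network for $P$ with $b=1$, $q=\lceil\log k\rceil$ and $h=\lfloor k/q\rfloor$. Shift the variables so that all their values at the $Z$ zeros are positive. A shift only adds a constant edge parallel to each variable edge.

Form a new network with the same sources and sinks, and with one internal node $x$ of weight $t_x$ for each variable. Join two nodes by the total weight of the constant paths between them in the old network. Its path sum, with node weights included, is again $P$.

Place one copy between each pair of groups. Define the off-diagonal elements from the edge weights and levels as before, now including any edges from sources to sinks. At internal nodes put $Y_{xx}=1/t_x$. Near the zeros of $P$, the nonterminal block is positive definite for small $\varepsilon$. Each visit of a walk to $x$ contributes a factor $t_x$, so (3) still holds.

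For every remaining pair of distinct terminals $a,a'$, add a node $x$ with $Y_{ax}=Y_{a'x}=Y_{aa'}=1$. The equation $F_{aa'}=1-1/Y_{xx}+O(\varepsilon^2)=0$ has a simple positive root. Finally, $F_{aa}=0$ determines $Y_{aa}$.

There are $\binom k2+k=N$ indices, and exactly the diagonal is hidden. We obtain $Z^{\binom q2}\ge k^{(1-o(1))K}$ regular completions. Let $\Sigma$ have their common off-diagonal elements and a diagonal larger than all of theirs. This proves the corollary.

### Remarks

Several devices above have earlier sources. Producing real solutions inductively by a torus degeneration follows Sottile [14]. Encoding path sums in determinants goes back to Valiant [15]. Repeating one system on a common frame is the fan construction of [8]. The splitting of (6) between its two ends is a matrix form of the orientation count used for upper bounds in [9].

Our results concern the worst pattern and the worst values. The event on which the maximum occurs has positive probability, but that probability may be very small, and we do not claim that the atoms have comparable weights. When $N/M$ tends to a constant larger than $1$, part (a) shows that $\log A$ has order $M^2$. The leading constant in that range remains open.

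## Appendix

Lemmas 2 and 4 use the following theorem of Mukhin, Tarasov and Varchenko [16].

> Take partitions in the $r\times(n-r)$ box whose sizes add up to $r(n-r)$. Take the flags osculating the rational normal curve at distinct points of $\mathbb{RP}^1$. Then the corresponding Schubert varieties in the complex Grassmannian $\mathrm{Gr}(r,n)$ meet transversally, and all points of intersection are real.

The number of points is the coefficient of the full box in the product of the Schur functions. The points stay distinct and real under small real perturbations of the flags. For generic flags they lie in the open cells, and these cells meet transversally, by Kleiman's theorem [17]. The flags osculating at $0$ and $\infty$ are the two opposite coordinate flags.

**Proof of Lemma 1.** Take finitely many regular completions $XX^{\mathsf T}$, with $X$ of size $N\times M$. Choose an $M\times N$ matrix $U$ such that every $UX$ is invertible. Multiply each $X$ on the right by an orthogonal matrix to make $UX$ lower triangular.

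Each $X$ now solves a system of $D$ quadratic and $M(M-1)/2$ linear equations, and it is a simple solution. Indeed, by regularity a kernel vector of the Jacobian has the form $XS$ with $S$ skew. Then $UXS$ is lower triangular, so $S$ is lower triangular and hence zero. Bézout's theorem gives the bound $2^D$.

For the second bound, consider the principal block formed by the rows with no hidden element. If a regular completion $Y$ exists, this block is invertible. Otherwise some $z\ne0$ supported on those rows has $z^{\mathsf T}Yz=0$. Every tangent vector $\dot Y$ to $\mathcal S$ then satisfies $z^{\mathsf T}\dot Yz=0$. This is a linear relation among observed elements, contrary to regularity.

Take the Schur complement of this block. It is a symmetric matrix of size $n\le\min(N,2K)=k(1+L)$, in which the hidden elements appear shifted by constants. It has the same corank as the original matrix, also for complex values of the hidden elements. The regular completions are therefore isolated points of the intersection of an affine space with the variety of complex symmetric $n\times n$ matrices of corank at least $k$.

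Their number is at most the degree of that variety. By [18], this degree is
$$\prod_{i=0}^{k-1}\frac{\binom{n+i}{k-i}}{\binom{2i+1}i}\le\prod_{j=1}^k\Big(\frac{2en}j\Big)^j\le\Big(\frac{2e^2n}k\Big)^K .$$
The last step uses $j\log(k/j)\le k/e$. Since $2e^2<15$, the lemma follows. ∎

**Proof of Lemma 2.** We work in $\mathrm{Gr}(h+b,2h+2b)$. Let $E$ be spanned by the first $2h$ coordinate vectors and $E'$ by the last $2b$. Consider the irreducible variety
$$X_\lambda=\{V\oplus W:\ V\in\overline{C_\lambda}\subset\mathrm{Gr}(h,E),\ W\in\mathrm{Gr}(b,E')\}.$$

It is the intersection of two opposite Schubert varieties. The first is $\overline{C^{\alpha}}$ with $\alpha=(h^b)$, which says that the subspace meets $E'$ in dimension at least $b$. The second is $\overline{C_\beta}$ with $\beta=((h+b)^b,\lambda)$, which says that it contains some $V\in\overline{C_\lambda}$. The skew shape $\beta/\alpha$ consists of $\lambda$ and a $b\times b$ square, with no row or column in common. So the intersection number of $X_\lambda$ with $\overline{C^\mu}$ is
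$$\langle s_{\beta/\alpha},s_\mu\rangle=\langle s_\lambda s_{b^b},s_\mu\rangle .$$

Apply the quoted theorem at the points $0,\infty,1$. The flags do not depend on $\lambda$ or $\mu$. We obtain a nonempty open set of real invertible matrices $\Theta$ such that, for all $\lambda,\mu$ at once, $X_\lambda\cap\Theta^{-1}\overline{C^\mu}$ consists of this many distinct real points.

Split the rows of $\Theta$ into blocks of sizes $b,2h,b$, and its columns into blocks of sizes $2h,2b$. For generic $\Theta$, the block $\Theta_{12}$ has rank $b$. By Kleiman's theorem, every intersection point is transversal, with $V\in C_\lambda$ and $\Theta(V\oplus W)\in C^\mu$.

For generic $\Theta$, the block $\Theta_{12}$ is also invertible on $W$ at every intersection point. To see this, consider the complex variety of pairs $(V\oplus W,\Theta)$ with $V\oplus W\in X_\lambda$ and $\Theta(V\oplus W)\in\overline{C^\mu}$. It is a bundle over $X_\lambda\times\overline{C^\mu}$ whose fibre is a parabolic subgroup. It is therefore irreducible, of the same dimension as $GL_{2h+2b}$.

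The pivot set of $\mu$ in the large Grassmannian is $\{1,\dots,b\}\cup(b+I)$, where $I\subset\{1,\dots,2h\}$ has $\lambda(I)=\mu$. Some $\Theta$ maps $W$ onto the span of the first $b$ coordinate vectors, and $V$ onto the span of those in $b+I$. For that $\Theta$, the block $\Theta_{12}$ is invertible on $W$. The bad pairs thus form a proper subvariety, and its projection misses a generic $\Theta$.

Fix a generic real $\Theta$ in our open set. Choose $2b\times b$ matrices $S_0,S_1$ of rank $b$ with $\Theta_{12}S_0=1_b$ and $\Theta_{12}S_1=0$. The subspaces $W$ on which $\Theta_{12}$ is invertible form a chart, parametrized by the column spans of $S_0+S_1T$. Put
$$G(T)=\Theta_{21}-\Theta_{22}(S_0+S_1T)\Theta_{11}.$$
Writing $V$ also for a basis matrix of $V$, we have
$$\Theta\begin{pmatrix}0&V\\S_0+S_1T&-(S_0+S_1T)\Theta_{11}V\end{pmatrix}=\begin{pmatrix}1_b&0\\ *&G(T)V\\ *&*\end{pmatrix}.$$
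The matrix to which $\Theta$ is applied has column span $V\oplus W$. For the pivot set above, the equations of $C^\mu$ on the right side are exactly $\phi_\mu(G(T)V)=0$. Transversality says that the solutions are simple. ∎

**Proof of Lemma 3.** Let $f^\kappa$ denote the number of standard tableaux of shape $\kappa$, and likewise for skew shapes. For $|\kappa|=n$ and $b^b\subseteq\kappa$, a formula of Okounkov and Olshanski [19] states that
$$\frac{f^{\kappa/b^b}}{f^\kappa}=\frac{(n-b^2)!}{n!}\sum_{\mathsf t}\ \prod_{i,j=1}^b\big(\kappa_{\mathsf t(i,j)}-j+i\big).$$
Here $\mathsf t$ runs over the fillings of the square by positive integers that decrease weakly along rows and strictly down columns.

Every product is nonnegative. Along the first row the factors start at a nonnegative value and drop by at most one at each step. So either one of them is zero or all are positive, and the factors increase down each column.

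Suppose $\kappa\subseteq h^h$ and $n\ge4bh$. The side $a$ of the largest square in $\kappa$ satisfies $a\ge n/(2h)\ge2b$. Keep only the fillings with entries at most $a$. All their factors are at least $a/2$. The hook lengths of $b^b$ have mean $b$, so their product is at most $b^{b^2}$. By the hook-content formula, there are at least $(a/2b)^{b^2}$ such fillings. Hence
$$\sum_{\kappa'}\langle s_{\kappa'}s_{b^b},s_\kappa\rangle f^{\kappa'}=f^{\kappa/b^b}\ge\Big(\frac{a^2}{4bn}\Big)^{b^2}f^\kappa\ge\Big(\frac n{16\,b\,h^2}\Big)^{b^2}f^\kappa.\tag{8}$$

Let $m$ be the largest integer with $n_*:=h^2-mb^2\ge4bh$. Then $n_*\le5bh$. Apply (8) $m$ times, starting from $h^h$. The hook formula gives $f^{h^h}\ge(h/e)^{h^2}$. Also
$$\sum_{r=1}^mb^2\log\frac{n_*+rb^2}{h^2}\ge\int_0^{h^2}\log\frac x{h^2}\,dx=-h^2 .$$
We obtain
$$\sum_{|\kappa|=n_*}\langle s_\kappa s_{b^b}^m,s_{h^h}\rangle f^\kappa\ge e^{-2h^2}\,h^{h^2}\,(16b)^{-(h^2-n_*)} .$$

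At most $4^h$ shapes $\kappa$ contribute, and each has $f^\kappa\le\sqrt{n_*!}\le h^{n_*}$. For one of them,
$$Z\ge4^{-h}e^{-2h^2}\Big(\frac h{16b}\Big)^{h^2-n_*}.$$
Finally, $n_*\log(h/b)\le5h^2/e\le2h^2$. So $Z\ge\big(h/(64e^4b)\big)^{h^2}$, and $64e^4<4000$. ∎

**Proof of Lemma 4.** Let $\mathbf I=(I_1,\dots,I_{2\ell})$ be a list of $d$-element subsets of $\{1,\dots,2d\}$, and let $\mathbf J$ be the list of complements. Let $\nu(\mathbf I)$ be the coefficient of the $d\times\ell d$ box in $\prod_es_{\lambda(I_e)}$. By orthogonality of characters,
$$\nu(\mathbf I)=\mathbb E\Big[(x_1\cdots x_d)^{-\ell d}\prod_es_{\lambda(I_e)}(x)\Big],$$
where $x_1,\dots,x_d$ are the eigenvalues of a Haar matrix in $U(d)$.

Let $y$ be an independent copy of $x$. The dual Cauchy identity [13] can be written
$$\sum_Is_{\lambda(I)}(x)\,s_{\lambda(I^c)}(y)=\prod_{i,j}(x_i+y_j).$$
On the unit circle, $(x_i+y_j)^2/(x_iy_j)=|x_i+y_j|^2$. Therefore
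$$\sum_{\mathbf I}\nu(\mathbf I)\nu(\mathbf J)=\mathbb E\prod_{i,j}|x_i+y_j|^{2\ell}.\tag{9}$$

Put $\theta=\ell^{-1/2}$. All eigenangles of a Haar matrix lie in $[-\theta,\theta]$ with probability at least $(\theta/\pi)^{d^2}$. This follows by rescaling the angles in Weyl's density, since $\sin(tz)\ge t\sin z$ for $0\le t\le1$ and $0\le z\le\pi$.

When this event holds for both matrices, each factor in (9) is at least
$$(2\cos\theta)^{2\ell}\ge4^\ell\Big(1-\frac1{2\ell}\Big)^{2\ell}\ge\frac{4^\ell}4 .$$
So (9) is at least $\big(4^\ell/(4\pi^2\ell)\big)^{d^2}$. There are at most $2^{4\ell d}$ lists, and $4\pi^2<40$. Hence one list has $\nu(\mathbf I)\nu(\mathbf J)$ at least as large as claimed.

Both coefficients are then positive. For each of $\mathbf I$ and $\mathbf J$, the sizes of the partitions therefore add up to $\ell d^2=\dim\mathrm{Gr}(d,(\ell+1)d)$.

By the quoted theorem and Kleiman's theorem, there are real invertible matrices $\Theta_e$ such that the cells $\Theta_e^{-1}C^{I_e}$ meet transversally in $\nu(\mathbf I)$ real points. Finitely many subspaces of the same dimension have a common complement. After a change of basis, all these points are therefore column spans of matrices $\binom{1_d}{w}$. The equations of $C^{I_e}$ involve only the first $2d$ rows, so we may take $\alpha_e$ to be the first $2d$ rows of $\Theta_e$. The same argument for $\mathbf J$ gives the $\beta_e$. ∎

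## References

[1] Y.-K. Yu and Y.-C. Zhang, *On the Anti-Wishart distribution*, arXiv:cond-mat/0112497.

[2] S. Maslov and Y.-C. Zhang, *Extracting hidden information from knowledge networks*, Phys. Rev. Lett. 87 (2001), 248701.

[3] H. Uhlig, *On singular Wishart and singular multivariate beta distributions*, Ann. Statist. 22 (1994), 395–405.

[4] R. A. Janik and M. A. Nowak, *Wishart and anti-Wishart random matrices*, J. Phys. A 36 (2003), 3629.

[5] P. A. Bekker and J. M. F. ten Berge, *Generic global identification in factor analysis*, Linear Algebra Appl. 264 (1997), 255–263.

[6] E. B. Wilson and J. Worcester, *The resolution of six tests into three general factors*, Proc. Natl. Acad. Sci. USA 25 (1939), 73–77.

[7] A. Singer and M. Cucuringu, *Uniqueness of low-rank matrix completion by rigidity theory*, SIAM J. Matrix Anal. Appl. 31 (2010), 1621–1641.

[8] C. Borcea and I. Streinu, *The number of embeddings of minimally rigid graphs*, Discrete Comput. Geom. 31 (2004), 287–303.

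[9] E. Bartzos, I. Z. Emiris and R. Vidunas, *New upper bounds for the number of embeddings of minimally rigid graphs*, arXiv:2010.10578.

[10] E. Bartzos, I. Z. Emiris, J. Legerský and E. Tsigaridas, *On the maximal number of real embeddings of minimally rigid graphs in $\mathbb R^2$, $\mathbb R^3$ and $S^2$*, J. Symbolic Comput. 102 (2021), 189–208.

[11] G. Grasegger, *Explorations on the number of realizations of minimally rigid graphs*, arXiv:2502.04736.

[12] S. Dewar, A. Nixon and B. Smith, *The $d$-dimensional realisation number of a rigid graph*, arXiv:2602.20766; *The number of realisations of a random graph*, arXiv:2605.18487.

[13] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford, 1995.

[14] F. Sottile, *The special Schubert calculus is real*, Electron. Res. Announc. Amer. Math. Soc. 5 (1999), 35–39.

[15] L. G. Valiant, *Completeness classes in algebra*, Proc. 11th ACM STOC (1979), 249–261.

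[16] E. Mukhin, V. Tarasov and A. Varchenko, *The B. and M. Shapiro conjecture in real algebraic geometry and the Bethe ansatz*, Ann. of Math. 170 (2009), 863–881; *Schubert calculus and representations of the general linear group*, J. Amer. Math. Soc. 22 (2009), 909–940.

[17] S. L. Kleiman, *The transversality of a general translate*, Compositio Math. 28 (1974), 287–297.

[18] J. Harris and L. W. Tu, *On symmetric and skew-symmetric determinantal varieties*, Topology 23 (1984), 71–84.

[19] A. Okounkov and G. Olshanski, *Shifted Schur functions*, St. Petersburg Math. J. 9 (1998), 239–300.
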